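# Sharp Concentration Bounds for Gossip Opinion Dynamics over Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gossip opinion dynamics with stubborn agents over a random graph with $n$ agents and independent edges, and compare the expected final opinions with those over the expected graph. Let $\lambda$ be the smallest eigenvalue of the expected grounded Laplacian, and $\Delta_{\rm sr}$ the largest expected degree of a stubborn agent. If $\lambda\ge4\log n$, we prove that with high probability the two opinion vectors are within distance $C\lambda^{-1}\sqrt{\lambda+\Delta_{\rm sr}}\,\|z\|$, simultaneously for all stubborn opinion vectors $z$. Up to the absolute constant $C$, this improves a theorem of Xing and Johansson by a factor of at least $\sqrt{\log n}$. The assumption is weaker, and the maximum degree of the regular agents no longer appears. If, in addition, all link probabilities are at most $1/2$, we determine the order of the worst-case error over $z$ for every such model in the energy norm, and for models with balanced degrees in the Euclidean norm. For any $\lambda\ge1$, the upper bound holds on a subspace of expected codimension at most $4ne^{-3\lambda/8}$. A version based on effective resistances covers networks with few stubborn agents.

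## 1. Introduction

The individual links of a large social network are seldom known, while a statistical description, such as a block model, is often available. Opinions are then predicted by solving the dynamics over the expected graph. To use such a prediction, one has to know how large its error is and which features of the network cause it. This paper answers these questions for the gossip model with stubborn agents. Two simple networks show what is missing from the existing theory.

**Example 1.1.** (i) Suppose that half of the agents are stubborn, and that each regular agent follows about $d$ of them, chosen at random. Suppose also that any two regular agents are linked with probability $1/2$. The known error bound vanishes only if $d$ grows faster than $\sqrt{n\log n}$. We show that the error is $O(d^{-1/2})$ as soon as $d\ge4\log n$, whatever the link probabilities among regular agents are.

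(ii) Suppose that all links have probability $1/2$ and that $n_{\rm s}$ agents are stubborn. The known bound vanishes only if $n_{\rm s}$ grows faster than $n^{2/3}(\log n)^{1/3}$. We show that the error has order exactly $n_{\rm s}^{-1/2}$, however slowly $n_{\rm s}$ tends to infinity.

### 1.1. Related Work

Acemoğlu, Como, Fagnani, and Ozdaglar [1] described the expected final opinions of the gossip model as the solution of a Dirichlet problem. The closest work to ours is that of Xing and Johansson [19], who proved that this solution concentrates over random graphs with independent edges. Their bound, recalled in Section 3, contains a factor $\sqrt{\log n}$ and grows with the maximum expected degree. They observed a faster decay numerically, and left the removal of the logarithm and the search for sharp bounds as open problems.

For the Friedkin–Johnsen model, Wang, Xing, and Johansson [18] obtained bounds of a similar form, again with a logarithm and maximum degrees. Gutiérrez-Ramírez, Salas, and Verdugo [10] studied partially stubborn agents over Erdős–Rényi graphs, and showed that the equilibrium, averaged over the graph, approaches a mean-field equilibrium. Andreou and Olvera-Cravioto [2] derived mean-field approximations for a related model with community structure.

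For matrices with independent entries, bounds without a logarithm in the leading term are due to Bandeira and van Handel [5]; see also [11], and [12] for random graphs. General sums of random matrices are treated in [3, 4, 7].

Our proofs borrow several ideas. Normalizing a random Laplacian so that its summands are bounded by effective resistances goes back to Spielman and Srivastava [13]. Lemma A.2 is the moment comparison of [5, 11]. Lemma A.3 uses the barrier method of Batson, Spielman, and Srivastava [6], which was brought to random matrices in [14]. Matrix-valued barriers and expected quadratic forms of their inverses were used by Cohen, Musco, and Pachocki [8]. The comparison of resistances with inverse degrees is in the spirit of [17].

### 1.2. Contribution

We first bound the error without the logarithmic factor and without the maximum degree of the regular agents (Theorem 4.1). The bound holds with high probability when $\lambda\ge4\log n$, a condition implied by each of the two assumptions in [19]. This settles the question about the logarithm raised there. The theorem also bounds the number of exceptional directions for all $\lambda\ge1$.

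Second, we replace the eigenvalue condition by a condition on effective resistances (Theorem 4.3). This version applies even when most regular agents have no stubborn neighbor.

Third, we prove lower bounds for link probabilities at most $1/2$ (Theorem 4.5). If also $\lambda\ge4\log n$, they match the upper bound for every model in the energy norm, and under a degree-balance condition in the Euclidean norm (Corollary 4.6). In particular, the rate $1/\log n$ observed in the experiment of [19] is the true order.

The analysis in [19] bounds the fluctuation of the Laplacian on its own. We instead bound the residual left by the mean-field solution in the random equations. The residual splits into a matrix with independent entries and two sums of rank-one matrices. Each of these sums has one small variance parameter, and Lemma A.3 attaches the logarithm to that parameter instead of the large one.

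### 1.3. Outline

Sections 2 and 3 give the model and the problems. The results are stated in Section 4 and applied to specific networks in Section 5. Section 6 concludes, and the appendices contain the proofs.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The all-one vector is $\mathbf 1$, and $\mathbf e_i$ is a coordinate vector. The letters $C,c$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Let $N(X,t)$ be the number of singular values of $X$ larger than $t$. It equals the smallest codimension of a subspace on which $\|Xz\|\le t\|z\|$. Consequently,
$$N(X+Y,s+t)\le N(X,s)+N(Y,t),\qquad N(X,t)=N(X^{\mathsf T},t)\le\|X\|_F^2/t^2 .$$

## 2. Preliminaries

This section recalls the setting of [19].

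### 2.1. Random Graphs with Stubborn Agents

The agent set $\mathcal V$ consists of regular agents $\mathcal V_{\rm r}=\{1,\dots,n_{\rm r}\}$ and stubborn agents $\mathcal V_{\rm s}=\{n_{\rm r}+1,\dots,n\}$, where $n=n_{\rm r}+n_{\rm s}$ and $n_{\rm r},n_{\rm s}\ge1$. Vectors in $\mathbb R^{n_{\rm s}}$ are indexed by $\mathcal V_{\rm s}$. Let $\mathcal P=\{(i,k):i\in\mathcal V_{\rm r},\ i<k\le n\}$.

**Definition 2.1.** The random graph $\mathcal G$ has independent edge indicators $a_{ik}\sim{\rm Bernoulli}(\psi_{ik})$, $(i,k)\in\mathcal P$, and no other edges. We set $a_{ki}=a_{ik}$, $\psi_{ki}=\psi_{ik}$, and $a_{ii}=\psi_{ii}=0$. The link probability matrices are $\Psi^{({\rm r})}=[\psi_{ik}]_{i,k\in\mathcal V_{\rm r}}$ and $\Psi^{({\rm s})}=[\psi_{ij}]_{i\in\mathcal V_{\rm r},j\in\mathcal V_{\rm s}}$, and $\psi_{\max}=\max\psi_{ik}$.

A regular agent $i$ has expected degree $\bar d_i=\sum_{k\in\mathcal V}\psi_{ik}$ and expected stubborn degree $\bar s_i=\sum_{j\in\mathcal V_{\rm s}}\psi_{ij}$. Let

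- $\delta_{\rm r}$ and $\Delta_{\rm r}$ be the minimum and maximum of $\bar d_i$,
- $\delta_{\rm rs}$ and $\Delta_{\rm rs}$ be the minimum and maximum of $\bar s_i$,
- $\Delta_{\rm sr}=\max_{j\in\mathcal V_{\rm s}}\sum_{i\in\mathcal V_{\rm r}}\psi_{ij}$.

### 2.2. Gossip Model over Random Graphs

The stubborn agents hold fixed opinions $z\in\mathbb R^{n_{\rm s}}$. At each step an edge of $\mathcal G$ is drawn uniformly, and each regular endpoint adopts the mean of the two endpoint opinions.

Put $b_{ik}=\mathbf e_i-\mathbf e_k\in\mathbb R^{n_{\rm r}}$ if $k$ is regular, and $b_{ik}=\mathbf e_i$ if $k$ is stubborn. The grounded Laplacian and the matrix of links to stubborn agents are
$$M=\sum_{(i,k)\in\mathcal P}a_{ik}b_{ik}b_{ik}^{\mathsf T},\qquad U=[a_{ij}]_{i\in\mathcal V_{\rm r},\,j\in\mathcal V_{\rm s}} .$$
Let $\bar M=\mathbb EM$ and $\lambda=\lambda_{\min}(\bar M)$. We assume throughout that $\lambda>0$.

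If $M$ is invertible, the mean opinion vector given $\mathcal G$ converges to $\mathbf x^{\mathcal G}=M^{-1}Uz$. Over the expected graph, where edges are drawn in proportion to $\psi_{ik}$, the limit is $\mathbf x^*=\bar M^{-1}\Psi^{({\rm s})}z$ [1, 19]. We therefore study the influence matrices
$$H^{\mathcal G}=M^\dagger U,\qquad H^*=\bar M^{-1}\Psi^{({\rm s})},$$
where $M^\dagger$ is the pseudoinverse. The kernel of $M$ is spanned by the indicators of components without stubborn agents, and the rows of $U$ vanish on those components. Hence $MH^{\mathcal G}=U$ always holds.

We have $\bar M\succeq\bar S:={\rm diag}(\bar s_i)$. Together with the test vectors $\mathbf 1$ and $\mathbf e_i$, this gives
$$\delta_{\rm rs}\le\lambda\le\Delta_{\rm rs}\wedge\delta_{\rm r}. \tag{2.1}$$

## 3. Problem Formulation

The main theorem of [19] states that, if $\delta_{\rm rs}>8\log n$, then
$$\|\mathbf x^{\mathcal G}-\mathbf x^*\|\le4\left(\frac{\sqrt{(\Delta_{\rm rs}\vee\Delta_{\rm sr})\log n}}{\delta_{\rm rs}}+\frac{2\sqrt{\Delta_{\rm r}\log n}\,\|\Psi^{({\rm s})}\|}{\delta_{\rm rs}^2}\right)\|z\| \tag{3.1}$$
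with probability $1-O(ne^{-\delta_{\rm rs}/8}+n^{-1/5})$. A second version requires $\lambda>4\sqrt{\Delta_{\rm r}\log n}$, and its bound is at least half of (3.1) with $\lambda$ in place of $\delta_{\rm rs}$. Both proofs, and the numerical test of the bound in [19], concern the worst-case relative error $\|H^{\mathcal G}-H^*\|$. We study the same quantity.

**Problem 1.** Bound $\|H^{\mathcal G}-H^*\|$ without the factor $\sqrt{\log n}$ and without $\Delta_{\rm r}$.

Theorem 4.1 gives such a bound. Next, by (2.1), both assumptions of [19] force $\lambda>8\log n$, which excludes networks with few links to stubborn agents.

**Problem 2.** Obtain concentration results when $\lambda$ is smaller than $\log n$.

This is done in Theorems 4.1(ii) and 4.3. The last problem concerns optimality.

**Problem 3.** Find lower bounds that identify the order of the error.

Theorem 4.5 and Corollary 4.6 address it.

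## 4. Main Results

We state a bound in terms of degrees, then a more general bound in terms of resistances, and finally the lower bounds.

### 4.1. Concentration of Expected Final Opinions

**Theorem 4.1 (Concentration of expected final opinions).** *There is an absolute constant $C$ with the following property. Suppose that $\lambda\ge1$, and let*
$$\varepsilon_n=C\sqrt{\frac1\lambda\Big(1+\frac{\Delta_{\rm sr}}{\delta_{\rm r}}\Big)}\ \le\ C\,\frac{\sqrt{\lambda+\Delta_{\rm sr}}}{\lambda},\qquad\eta_n=4ne^{-3\lambda/8}.$$

*(i) With probability at least $1-\eta_n$, the matrix $M$ is invertible and*
$$\|\mathbf x^{\mathcal G}-\mathbf x^*\|\le\varepsilon_n\|z\|\qquad\text{for all }z\in\mathbb R^{n_{\rm s}}.$$
*If $\lambda\ge4\log n$, this probability is at least $1-4n^{-1/2}$.*

*(ii) It holds that $\mathbb E\,N(H^{\mathcal G}-H^*,\varepsilon_n)\le\eta_n$.*

*Proof.* See Appendix C.

**Remark 4.2.** Under either assumption of [19], we have $\eta_n\le4n^{-2}$. By (2.1), $\varepsilon_n\le C\sqrt{2(\Delta_{\rm rs}\vee\Delta_{\rm sr})}/\lambda$. Thus the first term of (3.1) loses its logarithm, and the second term disappears. We have not optimized $C$, so the improvement is one of order.

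Part (ii) remains informative for bounded degrees. If $n_{\rm r}$ and $n_{\rm s}$ are both proportional to $n$, the expected fraction of exceptional directions is exponentially small in $\lambda$.

The counting argument of [19] also gives an entry-wise consequence. On the event in (i), for every $z\in[-1,1]^{n_{\rm s}}$, at most $\varepsilon_n^2n_{\rm s}/\epsilon^2$ agents have an error larger than $\epsilon$. For fixed $\epsilon$ this is $o(n_{\rm r})$ if $\lambda\ge4\log n$, $\Delta_{\rm sr}=o(\lambda\delta_{\rm r})$, and $n_{\rm s}=O(n_{\rm r})$. □

### 4.2. Concentration under a Resistance Condition

Regard the expected graph as an electrical network with conductances $\psi_{ik}$. Then $r_i=[\bar M^{-1}]_{ii}$ is the effective resistance between agent $i$ and the set $\mathcal V_{\rm s}$. For $z\in\mathbb R^{n_{\rm s}}$, let $\hat x=(H^*z,z)\in\mathbb R^n$ collect the mean-field opinions of all agents. Define
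$$\rho=\max_{i\in\mathcal V_{\rm r}}r_i,\qquad m=1\vee\frac{\lambda}{\psi_{\max}},\qquad\theta=1+\beta+\nu,$$
where
$$\beta=\max_{j\in\mathcal V_{\rm s}}\sum_{i\in\mathcal V_{\rm r}}r_i\psi_{ij},\qquad\nu=\max_{\|z\|=1}\sum_{i\in\mathcal V_{\rm r}}r_i\sum_{k\in\mathcal V}\psi_{ik}(\hat x_i-\hat x_k)^2 .$$
The number $m\le n_{\rm s}$ is an effective number of stubborn agents. When $\lambda\ge\psi_{\max}$, the resistance $r_i$ is within a factor two of $1/\bar d_i$. In that case $\beta$ measures the total attention that one stubborn agent receives, and $\nu$ measures how much agents disagree with a typical neighbor. Lemma B.1 shows that
$$\rho\le\frac1\lambda\wedge\frac{1+\psi_{\max}/\lambda}{\delta_{\rm r}},\qquad\theta\le1+3\rho\Delta_{\rm sr}. \tag{4.1}$$

The next theorem bounds the error in the energy norm $\|\bar M^{1/2}\cdot\|$.

**Theorem 4.3 (Concentration in the energy norm).** *Let $1\le q\le1/\rho$, and put*
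$$t_q=C\sqrt{\theta\,(1+q/m)},\qquad\eta_{n,q}=2ne^{-3/(8\rho)}+2n_{\rm s}e^{-q},$$
*where $C$ is a suitable absolute constant. Then $\mathbb E\,N\big(\bar M^{1/2}(H^{\mathcal G}-H^*),t_q\big)\le\eta_{n,q}$. Moreover, with probability at least $1-\eta_{n,q}$, the matrix $M$ is invertible and*
$$\sqrt\lambda\,\|H^{\mathcal G}-H^*\|\le\|\bar M^{1/2}(H^{\mathcal G}-H^*)\|\le t_q .$$

*Proof.* See Appendix C.

**Remark 4.4.** The first term of $\eta_{n,q}$ is at most $2n^{-1/2}$ when $\rho\le1/(4\log n)$. By (4.1), it suffices that $\delta_{\rm r}\ge8\log n$ and $\lambda\ge\psi_{\max}$. The logarithmic requirement therefore falls on total degrees, and $\lambda$ may be much smaller than $\log n$. The term $q/m$ cannot be dropped in general (Example 5.3). □

### 4.3. Lower Bounds

A deterministic graph has no error, so lower bounds require the link probabilities to stay away from one. They also concern the worst $z$, since a constant $z$ gives no error when $M$ is invertible.

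**Theorem 4.5 (Lower bounds).** *Suppose that $\psi_{\max}\le1/2$.*

*(i) With probability at least $1-33(\rho+1/m)$,*
$$\|H^{\mathcal G}-H^*\|\ge\frac1{\sqrt{32(1+\Delta_{\rm rs})}} .$$

*(ii) If $\lambda\ge4\log n$, then $\theta\le1+5\nu$, and with probability at least $1-C/\lambda-n^{-1/2}$,*
$$\|\bar M^{1/2}(H^{\mathcal G}-H^*)\|\ge c\sqrt\theta,\qquad\|H^{\mathcal G}-H^*\|\ge c\,\frac{\sqrt{\Delta_{\rm r}+\Delta_{\rm sr}}}{\Delta_{\rm r}} .$$

*Proof.* See Appendix D.

**Corollary 4.6 (Order of the error).** *Suppose that $\psi_{\max}\le1/2$ and $\lambda\ge4\log n$. Then w.h.p.*
$$c\sqrt{1+\nu}\le\|\bar M^{1/2}(H^{\mathcal G}-H^*)\|\le C\sqrt{1+\nu}.$$
*Moreover, $\|H^{\mathcal G}-H^*\|=\Theta(\varepsilon_n)$ w.h.p. in each of the following cases:*

*(a) $\Delta_{\rm rs}=O(\lambda)$ and $\Delta_{\rm sr}=O(\delta_{\rm r})$;*

*(b) $\Delta_{\rm r}=O(\lambda)$.*

*Proof.* For the first claim, use Theorem 4.3 with $q=\lambda\le m\wedge(1/\rho)$, and Theorem 4.5(ii). For (a) and (b), combine Theorem 4.1 with parts (i) and (ii) of Theorem 4.5, respectively. ∎

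## 5. Examples

We now evaluate the bounds for three families of networks.

**Example 5.1 (Equal link probabilities).** Let $\psi_{ik}=\psi\le1/2$ for all $(i,k)\in\mathcal P$, with $(n-1)\psi\ge8\log n$ and $n_{\rm s}\to\infty$. Then $\lambda=\Delta_{\rm rs}=n_{\rm s}\psi$ and $m=n_{\rm s}$. By (4.1), $\rho\le2/((n-1)\psi)$ and $\theta\le7$. Theorem 4.3 with $q=n_{\rm s}\wedge4\log n$ and Theorem 4.5(i) give, w.h.p.,
$$\frac{c}{\sqrt{1+n_{\rm s}\psi}}\le\|H^{\mathcal G}-H^*\|\le\frac{C}{\sqrt{n_{\rm s}\psi}} .$$
So the error tends to zero in probability if and only if $n_{\rm s}\psi\to\infty$.

For $n_{\rm s}\le n/2$, the bound (3.1) is larger by a factor of order $(n/n_{\rm s})\sqrt{\log n}$. Taking $\psi=1/2$ gives Example 1.1(ii). The experiment in [19] has $n_{\rm s}=n/10$ and $\psi=(\log n)^2/n$, and its error is therefore $\Theta(1/\log n)$.

**Example 5.2 (Arbitrary links among regular agents).** Let all entries of $\Psi^{({\rm s})}$ equal $\psi\le1/2$, and let $d=n_{\rm s}\psi\ge4\log n$. By (2.1), $\lambda=d$ for every $\Psi^{({\rm r})}$. Hence, w.h.p.,
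$$\|H^{\mathcal G}-H^*\|\le C\sqrt{\frac{1+n_{\rm r}/n_{\rm s}}{d}} .$$
This covers every block structure among the regular agents, including Example 1.1(i). For $\Psi^{({\rm r})}=0$, Corollary 4.6(b) gives a matching lower bound. Thus neither term in $\sqrt{\lambda+\Delta_{\rm sr}}/\lambda$ can be removed.

The same model shows that the threshold on $\lambda$ in Theorem 4.1(i) has the right order. Take $\Psi^{({\rm r})}=0$, $n_{\rm r}=n_{\rm s}$, and $d=\frac12\log n$. Regular agents are then isolated independently with probability $n^{-1/2+o(1)}$, so $M$ is singular w.h.p.

**Example 5.3 (Many separate groups).** Take $\ell\to\infty$ disjoint groups. Each has $\ell$ regular agents, an even number $m\le\log\ell$ of stubborn agents, and link probability $1/2$. Then $\lambda=m/2$, so $m$ agrees with the parameter of Section 4.2. Also $\rho\le4/\ell$ and $\theta\le7$. Theorem 4.3 with $q=2\log\ell$ gives $\|H^{\mathcal G}-H^*\|\le C\sqrt{\log\ell}/m$ w.h.p.

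For the converse, let $z$ take the values $\pm m^{-1/2}$ equally often in one group and vanish elsewhere. Then $H^*z=0$, and $H^{\mathcal G}z$ is supported on that group. The restriction of $M\mathbf 1$ to the group has norm at most $m\sqrt\ell$. Moreover,
$$(M\mathbf 1)^{\mathsf T}H^{\mathcal G}z=\mathbf 1^{\mathsf T}Uz=\frac{T}{2\sqrt m},$$
where $T$ is a sum of $\ell m$ independent uniform signs. By the normal approximation of binomial tails [9, Section VII.6], $T\ge\sqrt{\ell m\log\ell}$ with probability $\ell^{-1/2+o(1)}$. The groups are independent, so w.h.p. this happens in some group. Therefore $\|H^{\mathcal G}-H^*\|\ge\sqrt{\log\ell}/(2m)$ w.h.p., and Theorem 4.3 is of the right order.

## 6. Conclusion

When $\lambda\ge4\log n$, the mean-field error of the gossip model can be bounded with no logarithmic factor and no dependence on the maximum degree of the regular agents. If the link probabilities are also at most $1/2$, the error in the energy norm has order $\sqrt{1+\nu}$, a quantity computed from the expected graph. In the Euclidean norm, we identified the order under the balance conditions of Corollary 4.6 and in the cases worked out in Section 5. A Euclidean formula valid for every model remains open.

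## Appendix A. Auxiliary Concentration Results

The first lemma is the trace form of the matrix Chernoff inequality.

**Lemma A.1** ([15, Lemmas 3.4 and 5.8]). *Let $X_k$ be finitely many independent $d\times d$ random matrices with $0\preceq X_k\preceq RI$ and $\sum_k\mathbb EX_k=I$. Then, for all $\tau\in\mathbb R$,*
$$\mathbb E\operatorname{tr}\exp\Big(\frac\tau R\sum_kX_k\Big)\le d\exp\Big(\frac{e^\tau-1}R\Big).$$

The second is a counting form of the bound in [5]. We include the argument of [5, 11] because we need this form.

**Lemma A.2 (Independent entries).** *Let $X\in\mathbb R^{d_1\times d_2}$ have independent centered entries bounded in absolute value by $L>0$. Suppose that the variances in each row and in each column sum to at most $\sigma^2>0$. Then, for $q\ge1$,*
$$\mathbb E\,N\big(X,C(\sigma+L\sqrt q)\big)\le(d_1+d_2)e^{-q}.$$

*Proof.* Scale so that $L=1$. Put $\ell=\lceil q\rceil$, $d=d_1+d_2$, and $\tilde X=\begin{bmatrix}0&X\\X^{\mathsf T}&0\end{bmatrix}$. Expand $\mathbb E\operatorname{tr}\tilde X^{2\ell}$ over closed walks of length $2\ell$ without loops. Group the walks by their shape, obtained by relabeling the vertices in order of first appearance.

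A shape contributes only if each of its edges is traversed at least twice, and it then has $v\le\ell+1$ vertices. Fix a spanning tree of the shape. Bound the absolute moment on each tree edge by the variance, and on every other edge by one. Summing over labels, starting from the leaves, shows that the shape contributes at most $d\sigma^{2(v-1)}$.

Let $r=\lceil\sigma^2\rceil+\ell$. Let $Y$ be a symmetric $r\times r$ matrix with zero diagonal, whose entries above the diagonal are independent and equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. These entries are centered, and all their moments of order at least two are at least one. The same shape therefore contributes at least $r(r-1)\cdots(r-v+1)\ge r\sigma^{2(v-1)}$ to $\mathbb E\operatorname{tr}Y^{2\ell}$. Hence
$$\mathbb E\operatorname{tr}\tilde X^{2\ell}\le\frac dr\,\mathbb E\operatorname{tr}Y^{2\ell}\le d\,\mathbb E\|Y\|^{2\ell}\le d\,(C\sqrt r)^{2\ell}.$$
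The last step uses $\ell\le r$ and the standard bound $\mathbb P\{\|Y\|>C(\sqrt r+t)\}\le4e^{-t^2}$ [16, Corollary 4.4.8]. Finally, use $N(X,t)\le t^{-2\ell}\operatorname{tr}\tilde X^{2\ell}$ with $t=eC\sqrt r$, and note that $\sqrt r\le\sigma+\sqrt{3q}$. ∎

In the setting of the next lemma, the matrix Bernstein inequality [15] gives a threshold of order $(a\vee b)\sqrt q+Lq$. For rank-one summands with fixed directions, the factor $\sqrt q$ is needed on only one of the two variance parameters.

**Lemma A.3 (Rank-one sums).** *Let $X=\sum_{k=1}^J\xi_ku_kv_k^{\mathsf T}$, where $u_k\in\mathbb R^{d_1}$ and $v_k\in\mathbb R^{d_2}$ are deterministic and the $\xi_k$ are independent centered scalars. Let $a,b,L>0$ satisfy $|\xi_k|\|u_k\|\|v_k\|\le L$ and*
$$\sum_k\mathbb E\xi_k^2\,\|v_k\|^2u_ku_k^{\mathsf T}\preceq a^2I,\qquad\sum_k\mathbb E\xi_k^2\,\|u_k\|^2v_kv_k^{\mathsf T}\preceq b^2I .$$
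*Then, for $q\ge1$,*
$$\mathbb E\,N\big(X,\,200(a+b\sqrt q+Lq)\big)\le(d_1\wedge d_2)e^{-q}.$$

*Proof.* Discard zero terms and absorb norms into $\xi_k$, so that $u_k$ and $v_k$ are unit vectors. Scale so that $a+b\sqrt q+Lq=1/100$, and write $s_k=\mathbb E\xi_k^2\le L^2$. We must bound $\mathbb EN(X,2)$.

Regard $u_k$ and $v_k$ as vectors in the two summands of $\mathbb R^{d_1}\oplus\mathbb R^{d_2}$, and set
$$A_k=u_kv_k^{\mathsf T}+v_ku_k^{\mathsf T},\qquad B_k=144s_k\big(u_ku_k^{\mathsf T}+q\,v_kv_k^{\mathsf T}\big).$$
Define $W_0=I$ and
$$W_k=W_{k-1}+\chi_k(B_k-\xi_kA_k).$$
Here $\chi_k=1$ if both $u_k^{\mathsf T}W_{k-1}^{-1}u_k\le3$ and $v_k^{\mathsf T}W_{k-1}^{-1}v_k\le3$, and $\chi_k=0$ otherwise. Note that $\chi_k$ depends only on $\xi_1,\dots,\xi_{k-1}$.

*Step 1. Each $W_k$ is positive definite, and $(w^{\mathsf T}W_k^{-1}w)^q$ is a supermartingale for each fixed unit vector $w$.*

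Assume that $W=W_{k-1}\succ0$ and condition on the past. The case $\chi_k=0$ is trivial, so let $\chi_k=1$. Put
$$\tilde u=W^{-1/2}u_k,\quad\tilde v=W^{-1/2}v_k,\quad\tilde A=W^{-1/2}A_kW^{-1/2},\quad\tilde B=W^{-1/2}B_kW^{-1/2}.$$
Since $\|\tilde u\|^2,\|\tilde v\|^2\le3$, we have $\|\tilde A\|\le6$ and $\|\tilde B\|\le864qL^2\le1/8$. Thus $\Phi=\tilde B-\xi_k\tilde A$ has norm at most $1/2$, and $W_k=W^{1/2}(I+\Phi)W^{1/2}\succ0$.

Let $y=W^{-1/2}w/\|W^{-1/2}w\|$, and put
$$\alpha=y^{\mathsf T}\tilde u,\qquad\gamma=y^{\mathsf T}\tilde v,\qquad\tau=s_k(\alpha^2+q\gamma^2).$$
Then $\alpha^2,\gamma^2\le3$, and
$$y^{\mathsf T}\tilde By=144\tau,\quad\|\tilde By\|^2\le18\tau,\quad y^{\mathsf T}\tilde Ay=2\alpha\gamma,\quad\|\tilde Ay\|^2\le6(\alpha^2+\gamma^2).$$
Using $(I+\Phi)^{-1}\preceq I-\Phi+2\Phi^2$ and $\|\Phi y\|^2\le2\|\tilde By\|^2+2\xi_k^2\|\tilde Ay\|^2$, we obtain
$$\frac{w^{\mathsf T}W_k^{-1}w}{w^{\mathsf T}W^{-1}w}=y^{\mathsf T}(I+\Phi)^{-1}y\le1-72\tau+2\xi_k\alpha\gamma+24\xi_k^2(\alpha^2+\gamma^2).$$
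By $1+x\le e^x$ and the Cauchy–Schwarz inequality, the conditional expectation of the $q$th power of this ratio is at most
$$e^{-72q\tau}\Big(\mathbb Ee^{4q\xi_k\alpha\gamma}\Big)^{1/2}\Big(\mathbb Ee^{48q\xi_k^2(\alpha^2+\gamma^2)}\Big)^{1/2}. \tag{A.1}$$
The two random exponents are bounded in absolute value by $12qL\le1$ and $288qL^2\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{4q\xi_k\alpha\gamma}\le1+16q^2s_k\alpha^2\gamma^2\le1+48q^2s_k\gamma^2\le e^{48q\tau},$$
$$\mathbb Ee^{48q\xi_k^2(\alpha^2+\gamma^2)}\le1+96qs_k(\alpha^2+\gamma^2)\le e^{96q\tau}.$$
So (A.1) is at most one, which proves Step 1.

*Step 2. Conclusion.*

Step 1 with $w=u_k$ and $w=v_k$, together with Markov's inequality, gives $\mathbb P\{\chi_k=0\}\le2\cdot3^{-q}$. Split $X=X'+X''$, where $X'=\sum_k\chi_k\xi_ku_kv_k^{\mathsf T}$. Since $W_J\succ0$,
$$\|X'\|=\lambda_{\max}\Big(\sum_k\chi_k\xi_kA_k\Big)\le1+\Big\|\sum_kB_k\Big\|\le1+144(a^2\vee qb^2)\le\frac32 .$$
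The summands of $X''$ are martingale differences, so
$$\mathbb E\|X''\|_F^2=\sum_ks_k\,\mathbb P\{\chi_k=0\}\le2\cdot3^{-q}\sum_ks_k .$$
Taking traces in the hypotheses gives $\sum_ks_k\le(d_1a^2)\wedge(d_2b^2)\le10^{-4}(d_1\wedge d_2)$. The lemma now follows from $N(X,2)\le N(X'',1/2)\le4\|X''\|_F^2$. ∎

The lower bounds use an elementary variance estimate.

**Lemma A.4.** *Let $Z=\sum_kZ_k$ be a finite sum of independent centered random vectors with $\|Z_k\|\le L$. Let $\Sigma=\mathbb EZZ^{\mathsf T}$ and $\mu=\mathbb E\|Z\|^2$. Then $\operatorname{Var}\|Z\|^2\le(2\|\Sigma\|+L^2)\mu$. In particular, if $\mu>0$,*
$$\mathbb P\{\|Z\|^2<\mu/2\}\le4(2\|\Sigma\|+L^2)/\mu .$$

*Proof.* The terms of $\|Z\|^2=\sum_k\|Z_k\|^2+2\sum_{k<l}Z_k^{\mathsf T}Z_l$ are pairwise uncorrelated. With $\Sigma_k=\mathbb EZ_kZ_k^{\mathsf T}$, the variance is at most
$$L^2\mu+4\sum_{k<l}\operatorname{tr}(\Sigma_k\Sigma_l)\le L^2\mu+2\operatorname{tr}\Sigma^2\le(L^2+2\|\Sigma\|)\mu .$$
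The second claim is Chebyshev's inequality. ∎

## Appendix B. Auxiliary Results on the Expected Graph

Put
$$\Gamma=\bar M^{-1},\qquad\bar D={\rm diag}(\bar d_i),\qquad P=\bar D^{-1}\Psi^{({\rm r})},\qquad\Gamma'=P\Gamma P^{\mathsf T}.$$
The matrix $-\bar M$ has nonnegative off-diagonal entries and nonpositive row sums, so $e^{-t\bar M}$ is substochastic. Hence $\Gamma=\int_0^\infty e^{-t\bar M}dt$ has nonnegative entries. Since $\bar M\mathbf 1=\Psi^{({\rm s})}\mathbf 1$, each row of $H^*$ is a probability vector. We write $h_i=(H^*)^{\mathsf T}\mathbf e_i$.

The vector $\hat x$ minimizes $\sum_{\mathcal P}\psi_{ik}(y_i-y_k)^2$ among all $y\in\mathbb R^n$ that equal $z$ on $\mathcal V_{\rm s}$. Comparison with $y=(0,z)$ gives
$$\sum_{(i,k)\in\mathcal P}\psi_{ik}(\hat x_i-\hat x_k)^2\le\Delta_{\rm sr}\|z\|^2. \tag{B.1}$$

**Lemma B.1.** *The inequalities (4.1) hold. Moreover, $\Gamma'\preceq\Gamma\preceq2\bar D^{-1}+\Gamma'$, and for $i\in\mathcal V_{\rm r}$,*
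$$r_i=\frac1{\bar d_i}+\Gamma'_{ii},\qquad0\le\Gamma'_{ii}\le\frac{\psi_{\max}}{\lambda\bar d_i},\qquad\Gamma'_{ii}\le\frac{r_i}m .$$

*Proof.* From $\bar M=\bar D-\Psi^{({\rm r})}$ we get $\Gamma=\bar D^{-1}+P\Gamma=\bar D^{-1}+\Gamma P^{\mathsf T}$. Substituting the second identity into the first gives
$$\Gamma=\bar D^{-1}+\bar D^{-1}\Psi^{({\rm r})}\bar D^{-1}+\Gamma'. \tag{B.2}$$
The semidefinite inequalities follow from $-\bar D\preceq\Psi^{({\rm r})}\preceq\bar D$, and the formula for $r_i$ follows from $\psi_{ii}=0$. Next,
$$\Gamma'_{ii}\le\|P^{\mathsf T}\mathbf e_i\|^2/\lambda\le\psi_{\max}/(\lambda\bar d_i).$$
Both $\Gamma'_{ii}$ and $1/\bar d_i$ are at most $r_i$, so $\Gamma'_{ii}\le r_i/m$. These estimates and $r_i\le\|\Gamma\|=1/\lambda$ give the bound on $\rho$. Finally, $\beta\le\rho\Delta_{\rm sr}$ by definition, and $\nu\le2\rho\Delta_{\rm sr}$ by (B.1). ∎

The next lemma bounds the weight of a single stubborn agent in a mean-field opinion. It supplies one of the small variance parameters for Lemma A.3.

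**Lemma B.2.** *For every $i\in\mathcal V_{\rm r}$, we have $\|h_i\|^2\le\max_jH^*_{ij}\le5\theta/m$.*

*Proof.* The first inequality holds because $h_i$ is a probability vector. The second is trivial for $m=1$, so assume $m=\lambda/\psi_{\max}$.

Let $f=\Gamma\mathbf e_i$, extended by zero to $\mathcal V_{\rm s}$. For any function $\phi$ with $\phi(0)=0$, the equation $\bar Mf=\mathbf e_i$ gives
$$\sum_{(k,l)\in\mathcal P}\psi_{kl}(f_k-f_l)\big(\phi(f_k)-\phi(f_l)\big)=\phi(f_i).$$
Fix $t>0$. For $\phi(y)=y\wedge t$, the left side is at least $\phi(f)^{\mathsf T}\bar M\phi(f)\ge\lambda t^2|\{l:f_l\ge t\}|$. This choice and the choice $\phi=\mathbb 1_{(t,\infty)}$ yield, respectively,
$$|\{l:f_l\ge t\}|\le\frac1{\lambda t},\qquad\sum_{k,l\in\mathcal V:\ f_k>t\ge f_l}\psi_{kl}(f_k-f_l)\le1. \tag{B.3}$$

Let $\mathcal T=\{k\in\mathcal V_{\rm r}\setminus\{i\}:\bar d_kf_k>4/m\}$. For $k\in\mathcal T$, the first part of (B.3) gives
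$$\sum_{l:\ f_l\ge f_k/2}\psi_{kl}\le\frac2{mf_k}<\frac{\bar d_k}2 .$$
Therefore
$$\sum_{l\in\mathcal V:\ f_l<f_k/2}\psi_{kl}(f_k-f_l)\ge\frac{\bar d_kf_k}4>\frac1m .$$
If $t<f_k\le2t$, every term of this sum occurs in the second part of (B.3). So for each $t>0$, at most $m$ members of $\mathcal T$ have $f_k\in(t,2t]$.

For regular $k\ne i$, (B.2), Lemma B.1, and $\delta_{\rm r}\ge\lambda$ give
$$f_k\le\frac{\psi_{\max}}{\bar d_i\bar d_k}+\sqrt{\Gamma'_{ii}\Gamma'_{kk}}\le\frac2{m\lambda}.$$
Summing over the dyadic intervals below $2/(m\lambda)$ yields $\sum_{k\in\mathcal T}f_k\le4/\lambda$. Also $f_i\le1/\lambda$. Hence, for every $j\in\mathcal V_{\rm s}$,
$$H^*_{ij}=\sum_{k\in\mathcal V_{\rm r}}f_k\psi_{kj}\le\frac{5\psi_{\max}}\lambda+\frac4m\sum_{k\in\mathcal V_{\rm r}}\frac{\psi_{kj}}{\bar d_k}\le\frac{5+4\beta}m\le\frac{5\theta}m .\qquad∎$$

## Appendix C. Proof of Theorems 4.1 and 4.3

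Write $\xi_{ik}=a_{ik}-\psi_{ik}$ and $u_{ik}=\Gamma^{1/2}b_{ik}$. Then $|\xi_{ik}|\le1$ and $\mathbb E\xi_{ik}^2\le\psi_{ik}$. Set $r_k=0$ for stubborn $k$. Since $\Gamma$ has nonnegative entries,
$$\sum_{\mathcal P}\psi_{ik}u_{ik}u_{ik}^{\mathsf T}=I,\qquad\|u_{ik}\|^2\le r_i+r_k\le2\rho. \tag{C.1}$$
Define
$$K=\Gamma^{1/2}M\Gamma^{1/2},\qquad F=\bar M^{1/2}(H^{\mathcal G}-H^*),\qquad Y=\Gamma^{1/2}(U-MH^*).$$
The identity $MH^{\mathcal G}=U$ gives
$$KF=Y. \tag{C.2}$$

Let $N_0$ be the number of eigenvalues of $K$ that are at most $1/16$. Apply Lemma A.1 to $K=\sum_{\mathcal P}a_{ik}u_{ik}u_{ik}^{\mathsf T}$ with $R=2\rho$, first for $\tau=-\log16$ and then for $\tau=1$. Both $(15-\log16)/16$ and $4-e$ exceed $3/4$, so
$$\mathbb EN_0\le n_{\rm r}e^{-3/(8\rho)},\qquad\mathbb P\{\|K\|\ge3\}\le n_{\rm r}e^{-3/(8\rho)}. \tag{C.3}$$

**Proof of Theorem 4.3.** Let $\Xi=U-\Psi^{({\rm s})}$. Since $\bar MH^*=\Psi^{({\rm s})}$, we have $Y=\Gamma^{1/2}\Xi-\Gamma^{1/2}(M-\bar M)H^*$. The inequality $\Gamma\preceq2\bar D^{-1}+\Gamma'$ then gives, for every $z$,
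$$\|Yz\|\le\sqrt2\,\|Y_1z\|+\|Y_2z\|+\|Y_3z\|, \tag{C.4}$$
where
$$Y_1=\bar D^{-1/2}\Xi,\qquad Y_2=\Gamma^{1/2}P^{\mathsf T}\Xi,\qquad Y_3=\Gamma^{1/2}(M-\bar M)H^* .$$
Let $t=C_0\sqrt{\theta(1+q/m)}$ for a sufficiently large absolute constant $C_0$, and put $N_l=N(Y_l,t)$ for $l=1,2,3$. We use below that $q\sqrt\rho\le\sqrt q$.

*The matrix $Y_1$.* Its entries are independent, centered, and bounded by $\max_i\bar d_i^{-1/2}\le\sqrt\rho$. The variances in row $i$ sum to at most $\bar s_i/\bar d_i\le1$. Those in column $j$ sum to at most $\sum_i\psi_{ij}/\bar d_i\le\beta$. Lemma A.2 with $\sigma^2=\theta$, $L=\sqrt\rho$, and $1/\rho$ in place of $q$ gives
$$\mathbb EN_1\le ne^{-1/\rho}.$$

*The matrix $Y_2$.* Put $w_i=\Gamma^{1/2}P^{\mathsf T}\mathbf e_i$, so that
$$Y_2=\sum_{i\in\mathcal V_{\rm r}}\sum_{j\in\mathcal V_{\rm s}}\xi_{ij}w_i\mathbf e_j^{\mathsf T},\qquad\|w_i\|^2=\Gamma'_{ii}\le r_i/m .$$
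Since $\Gamma'\preceq\Gamma$ and $\bar S\preceq\bar M$,
$$\Big\|\sum_{i,j}\psi_{ij}w_iw_i^{\mathsf T}\Big\|=\|\bar S^{1/2}\Gamma'\bar S^{1/2}\|\le1,\qquad\Big\|\sum_{i,j}\psi_{ij}\|w_i\|^2\mathbf e_j\mathbf e_j^{\mathsf T}\Big\|\le\frac\beta m .$$
Lemma A.3 with $a=1$, $b^2=\beta/m$, and $L^2=\rho/m$ gives
$$\mathbb EN_2\le n_{\rm s}e^{-q}.$$

*The matrix $Y_3$.* Here $Y_3=\sum_{\mathcal P}\xi_{ik}u_{ik}v_{ik}^{\mathsf T}$, where $v_{ik}=h_i-h_k$ for regular $k$ and $v_{ik}=h_i$ for stubborn $k$. The vectors $h_i$ are nonnegative, so Lemma B.2 gives $\|v_{ik}\|^2\le10\theta/m$. By (C.1),
$$\sum_{\mathcal P}\psi_{ik}\|v_{ik}\|^2u_{ik}u_{ik}^{\mathsf T}\preceq\frac{10\theta}mI .$$
For a unit vector $z$, (C.1) and $\hat x_i^2\le2(\hat x_i-z_j)^2+2z_j^2$ give
$$\sum_{\mathcal P}\psi_{ik}\|u_{ik}\|^2(v_{ik}^{\mathsf T}z)^2\le\sum_{i\in\mathcal V_{\rm r}}r_i\Big[\sum_{k\in\mathcal V_{\rm r}}\psi_{ik}(\hat x_i-\hat x_k)^2+\sum_{j\in\mathcal V_{\rm s}}\psi_{ij}\hat x_i^2\Big]\le2\nu+2\beta .$$
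Apply Lemma A.3 to $Y_3^{\mathsf T}$ with $a^2=2\theta$, $b^2=10\theta/m$, and $L^2=20\rho\theta/m$. This gives
$$\mathbb EN_3\le n_{\rm s}e^{-q}.$$

*Combining the bounds.* Let $N_*=N_0+N_1+N_2+N_3$, so that $\mathbb EN_*\le\eta_{n,q}$. There is a subspace of $\mathbb R^{n_{\rm s}}$ of codimension at most $N_*$ whose elements $z$ satisfy two conditions:

- $\|Y_lz\|\le t\|z\|$ for $l=1,2,3$;
- $Fz$ is orthogonal to all eigenvectors of $K$ with eigenvalue at most $1/16$.

On this subspace, (C.2) and (C.4) give
$$\|Fz\|\le16\|KFz\|=16\|Yz\|\le64t\|z\| .$$
Thus $N(F,64t)\le N_*$, which proves the first claim with $C=64C_0$.

By Markov's inequality, $N_*=0$ with probability at least $1-\eta_{n,q}$. On this event $K$, and hence $M$, is invertible, and $\|F\|\le64t$. The remaining inequality follows from $\bar M\succeq\lambda I$. ∎

**Proof of Theorem 4.1.** Take $q=\lambda$ in Theorem 4.3. This is allowed because $1\le\lambda\le1/\rho$. Since $\psi_{\max}\le1$, we have $q/m\le1$. By (4.1), $\rho\le2/\delta_{\rm r}$ and $\theta\le1+6\Delta_{\rm sr}/\delta_{\rm r}$. Also $\eta_{n,\lambda}\le4ne^{-3\lambda/8}$. Both claims now follow from $\|(H^{\mathcal G}-H^*)z\|\le\lambda^{-1/2}\|Fz\|$. ∎

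## Appendix D. Proof of Theorem 4.5

We keep the notation of Appendix C. The assumption $\psi_{\max}\le1/2$ gives $\mathbb E\xi_{ik}^2\ge\psi_{ik}/2$. Sums over $i,j$ run over $\mathcal V_{\rm r}\times\mathcal V_{\rm s}$.

**Proof of (i).** We may assume $m\ge4$, since the claim is empty otherwise. Then $m=\lambda/\psi_{\max}$. Let
$$\alpha_{\rm s}=\sum_{i,j}\psi_{ij}=\mathbf 1^{\mathsf T}\bar M\mathbf 1\ge\lambda n_{\rm r}.$$
The Cauchy–Schwarz inequality gives $1=(\mathbf e_i^{\mathsf T}\mathbf 1)^2\le r_i\alpha_{\rm s}$. Hence
$$1/\alpha_{\rm s}\le\rho,\qquad\Delta_{\rm sr}\le\psi_{\max}n_{\rm r}\le\alpha_{\rm s}/m. \tag{D.1}$$

Let $s=M\mathbf 1=U\mathbf 1$ be the vector of realized stubborn degrees. Since $U-MH^*$ has mean zero,
$$Z:=(H^{\mathcal G}-H^*)^{\mathsf T}s=(U-MH^*)^{\mathsf T}\mathbf 1=\sum_{i,j}\xi_{ij}(\mathbf e_j-h_i).$$
We have $1-2H^*_{ij}\le\|\mathbf e_j-h_i\|^2\le2$. Therefore
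$$\mathbb E\|Z\|^2\ge\tfrac12(\alpha_{\rm s}-2\psi_{\max}n_{\rm r})\ge\alpha_{\rm s}/4 .$$
For a unit vector $z$, (B.1) and (D.1) give
$$\mathbb E(z^{\mathsf T}Z)^2\le\sum_{i,j}\psi_{ij}(z_j-\hat x_i)^2\le\alpha_{\rm s}/m .$$
Lemma A.4 now yields
$$\mathbb P\{\|Z\|^2<\alpha_{\rm s}/8\}\le32(1/m+\rho). \tag{D.2}$$

Next apply Lemma A.4 to $s-\mathbb Es=\sum_{i,j}\xi_{ij}\mathbf e_i$, for which $\mu\le\alpha_{\rm s}$, $\|\Sigma\|\le\Delta_{\rm rs}$, and $L=1$. Chebyshev's inequality gives
$$\mathbb P\{\|s-\mathbb Es\|^2>(2+\Delta_{\rm rs})\alpha_{\rm s}\}\le\frac{2\Delta_{\rm rs}+1}{(1+\Delta_{\rm rs})^2\alpha_{\rm s}}\le\rho .$$
Since $\|\mathbb Es\|^2\le\Delta_{\rm rs}\alpha_{\rm s}$, we have $\|s\|^2\le4(1+\Delta_{\rm rs})\alpha_{\rm s}$ outside this event. The claim follows from (D.2) and $\|Z\|\le\|H^{\mathcal G}-H^*\|\,\|s\|$. ∎

**Proof of (ii).** Now $m=\lambda/\psi_{\max}\ge2\lambda>4$ and $\rho\le1/\lambda$. The entries of $e^{-t\bar M}\mathbf 1$ are at most $1\wedge\sqrt ne^{-\lambda t}$. Integrating over $t$ gives
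$$[\Gamma\mathbf 1]_i\le\frac{1+\frac12\log n}\lambda\le1 .$$
Hence $H^*_{ij}\le\psi_{\max}[\Gamma\mathbf 1]_i\le1/2$. Taking $z=\mathbf e_j$ in the definition of $\nu$ shows that $\nu\ge\frac14\sum_ir_i\psi_{ij}$ for every $j$. Thus $\beta\le4\nu$ and $\theta\le1+5\nu$.

We claim that
$$\mathbb P\{\|Y\|^2\ge\theta/96\}\ge1-C/\lambda. \tag{D.3}$$

*Case $\nu\le1$.* Here $\theta\le6$. We have $Y^{\mathsf T}\bar M^{1/2}\mathbf 1=Z$ and $\|\bar M^{1/2}\mathbf 1\|^2=\alpha_{\rm s}$. So (D.3) follows from (D.2).

*Case $\nu>1$.* Here $\theta\le6\nu$. Choose a unit vector $z$ attaining $\nu$. We apply Lemma A.4 to
$$Yz=-\sum_{\mathcal P}\xi_{ik}(\hat x_i-\hat x_k)u_{ik}.$$
If $l$ is a regular endpoint of $(i,k)$, then $1=(\mathbf e_l^{\mathsf T}b_{ik})^2\le\bar d_l\|u_{ik}\|^2$ by the Cauchy–Schwarz inequality. Lemma B.1 gives $r_l\le2/\bar d_l$, so $\|u_{ik}\|^2\ge(r_i+r_k)/4$. It follows that
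$$\mu=\mathbb E\|Yz\|^2\ge\nu/8 .$$
All entries of $\hat x$ lie in $[-1,1]$, so we may take $L^2=8\rho$.

It remains to bound the covariance $\Sigma$ of $Yz$. By Lemma B.2, $(\hat x_i-\hat x_k)^2$ is at most $10\theta/m$ for regular $k$, and at most $10\theta/m+2z_k^2$ for stubborn $k$. Let $y$ be a unit vector and $f=\Gamma^{1/2}y$, so that $\|f\|^2\le1/\lambda$. Then (C.1) gives
$$y^{\mathsf T}\Sigma y\le\frac{10\theta}m+2\sum_{i,j}\psi_{ij}f_i^2z_j^2\le\frac{10\theta}m+\frac{2\psi_{\max}}\lambda\le\frac{12\theta}m .$$
By Lemma A.4, $\|Yz\|^2\ge\nu/16\ge\theta/96$ except with probability at most $32(24\theta/m+8\rho)/\nu\le C/\lambda$. This proves (D.3).

By (C.3), $\|K\|<3$ with probability at least $1-n^{-1/2}$. On this event (C.2) gives $\|F\|\ge\|Y\|/3$, and the first lower bound follows from (D.3). The second follows from the first, because $\|\bar M\|\le2\Delta_{\rm r}$ and $\theta\ge1+\beta\ge1+\Delta_{\rm sr}/\Delta_{\rm r}$. ∎
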